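# No Hopf-Type Formula of Bounded Size for Active Testing of Three Bernoulli Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Vijayan (2026) characterized the optimal fixed-budget error exponent of Active Hypothesis Testing (AHT) by a Hamilton-Jacobi-Isaacs equation. For two hypotheses, the Hopf formula solves this equation with one scalar maximization, whatever the number $K$ of arms. We prove that no Hopf-type formula of size independent of $K$ exists for three hypotheses, even with Bernoulli arms. In our model, a line of a formula may apply any o-minimally definable function to the data of half the arms and to earlier lines. A line may instead optimize a continuous expression, or take a limit, in one real variable. A formula with $\ell$ lines, $q$ of them of the second kind, must satisfy $8\ell\,3^q>K-6$. This holds even if the formula is only asymptotically exact at low noise. The proof constructs low-noise instances whose exponent encodes the integral of a product of two monotone functions. With a continuum of arms, the construction gives an elementary family whose exponent is not definable from exponentials and restricted analytic functions. We do not decide whether a formula exists for each fixed $K$.

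## 1. Introduction

In Active Hypothesis Testing, an agent faces a $K$-armed bandit that is one of $m$ known models. It draws $T$ samples adaptively and then names a model. The quantity of interest is the best exponential rate at which the worst-case error probability can decay.

For $m=2$, this rate is the largest Chernoff information of an arm (Hayashi, 2009). Nitinawarat et al. (2013) showed that adaptivity helps when $m=3$ and described that case as already hard. Vijayan (2026) expressed the rate for every $m$ through a Hamilton-Jacobi-Isaacs (HJI) equation. The Hopf formula solves that equation when the terminal cost is convex, which is the case for $m=2$. For $m=3$, that paper obtains upper bounds from convex majorants and treats a Bernoulli example numerically.

Could a more elaborate formula of the same kind be exact for three hypotheses? We show that it cannot unless its size grows with the number of arms.

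**Contributions.**

- **An exponent that encodes an integral.** We construct low-noise Bernoulli instances with $m=3$ whose exponent determines $\int_0^1\phi\psi$ in the limit. Here $\phi$ is any nonincreasing function with values in $[0,1]$, and $\psi$ is any nondecreasing function with values in $[1,2]$. One group of arms depends only on $\phi$, and the other only on $\psi$ (Theorem 3.2).
- **A lower bound on formula size.** A Hopf-type formula (Definition 2.1) for three Bernoulli hypotheses must satisfy $8\ell\,3^q>K-6$ (Theorem 4.1). Its length is thus $\Omega(\log K)$, and $\Omega(K)$ if it has boundedly many optimizations and limits. Three hypotheses and two outcomes are the fewest for which this is possible.
- **A non-elementary exponent.** When the arms form a continuum, an explicit elementary family with three Bernoulli hypotheses has an exponent that is not definable in $\mathbb R_{\mathrm{an},\exp}$ (Theorem 5.1).

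Section 2 reviews prior work and defines formulas. Section 3 gives the construction, Sections 4 and 5 draw its consequences, and Section 6 concludes.

## 2. Problem Formulation and Preliminaries

An instance $\nu$ specifies a distribution $\nu_a^i$ of full support on a finite set $\mathcal X$ for each arm $a$ and hypothesis $i\in[m]$. An algorithm $\mathbb A$ chooses arms using past observations and an independent random seed. After $T$ samples it outputs $\hat i_T$. The minimax exponent is

$$R(\nu)=\sup_{\mathbb A}\min_{i\in[m]}\liminf_{T\to\infty}-\frac1T\log\mathbb P_{\nu^i,\mathbb A}(\hat i_T\ne i).$$

This definition also applies to infinite sets of arms. For finitely many arms, $R$ is the limit $R_\infty^{go}$ of the batch bounds $R_B^{go}$ of Komiyama et al. (2022).

Let $g(y)=\max_j\min_{i\ne j}y_i$ be the second-smallest coordinate of $y$. Put $d_a(Q)=(D(Q\|\nu_a^i))_{i\in[m]}$ and

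$$H_a(p)=\min_Q\langle p,d_a(Q)\rangle,\qquad H(p)=\max_aH_a(p).$$

On the simplex $\Delta_m$ we have $H_a(p)=-\log\sum_x\prod_i\nu_a^i(x)^{p_i}$.

### 2.1. Prior Bounds and Related Work

Vijayan (2025; 2026) showed that $R=V(0,0)$, where $V$ is the viscosity solution of $\partial_tV+H(\nabla V)=0$ with $V(\cdot,1)=g$. For a convex Lipschitz majorant $\tilde g\ge g$ with conjugate $\tilde g^*$, the Hopf formula (Bardi & Evans, 1984) gives the bound

$$R\le \mathcal B(\tilde g):=\sup_p\,[H(p)-\tilde g^*(p)].$$

Particular majorants yield the pairwise bound $R^{ub}$ of Nitinawarat et al. (2013) and the bound $R_{Hopf}$ of Vijayan (2026, Proposition 4.3). For $m=2$ one can take $\tilde g=g$, which gives $R=\max_{p\in\Delta_2}H(p)$.

Agarwal (2018) excluded a class of finite-letter formulas for channels with memory, and Li (2021) studied logical definitions of single-letter formulas. Agarwal's argument relies on the impossibility of approximating capacity. It does not apply here, since $R$ can be approximated numerically.

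We use instead the rank of a mixed Hessian. Abelson (1980) used this rank to bound the number of real messages that two processors must exchange, and we extend his argument to nonsmooth optimization and limits. O-minimality has been applied to game values by Bolte et al. (2015) and to capacity formulas in arXiv:2612.27133. We know of no published lower bound on formula size for AHT.

### 2.2. Hopf-Type Formulas

Fix an o-minimal structure containing the exponential function, and call its functions *definable* (see Appendix A). Anything built from arithmetic, $\exp$, $\log$, case distinctions and finite-dimensional optimization is definable.

Write $\nu'$ for the data of the first $\lceil K/2\rceil$ arms and $\nu''$ for the data of the others.

**Definition 2.1.** Let $s$ be a tuple of real variables, each ranging over a fixed nondegenerate interval. A **Hopf-type formula** of length $\ell$ is a list $f_1,\dots,f_\ell$ of real-valued functions of $(\nu,s)$. Each line $f_l$ has one of two forms.

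- **(E)** It is $F(\nu',s,f_1,\dots,f_{l-1})$ or $F(\nu'',s,f_1,\dots,f_{l-1})$, for an arbitrary definable $F$.
- **(O)** It is the supremum or infimum of an earlier line over one variable in which that line is continuous. Alternatively, it is the limit of an earlier line as one variable tends to an endpoint of its interval.

The output $f_\ell$ must not depend on $s$. We write $q$ for the number of (O) lines.

The functions $F$ may depend on $K$ in any way. A maximum, minimum or sum over all arms of a definable per-arm expression costs two lines. In particular, so does an evaluation of $H$. A simplex is a continuous definable image of a cube, so optimization over simplices is also covered.

The formula for $m=2$ has $\ell=3$ and $q=1$. For fixed $m$, the lengths of $R^{ub}$ and $R_{Hopf}$ do not depend on $K$. The same holds for the best static exponent, which the minimax theorem puts in the form

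$$R_{static}=\max_{(p^{ij})}\min_\lambda\max_a\sum_{i<j}\lambda_{ij}H_a(p^{ij}).$$

Here $p^{ij}\in\Delta_m$ is supported on $\{i,j\}$, and $\lambda$ is a distribution on pairs. The model also contains the best bound that any convex majorant can give (proof in Appendix B.1).

**Proposition 2.2.** *For finitely many arms, the one-batch bound $R_1^{go}=\inf_Q\sup_{w\in\Delta_K} g(\sum_aw_ad_a(Q_a))$ satisfies*

$$R_1^{go}=\inf_{\tilde g}\mathcal B(\tilde g)=\min_{p^1,\dots,p^m}\ \max_{p\in\operatorname{conv}\{p^1,\dots,p^m\}}H(p),$$

*where $\tilde g$ ranges over convex Lipschitz majorants of $g$, and $p^j\in\Delta_m$ has $p^j_j=0$.*

## 3. A Three-Hypothesis Game Whose Value Encodes an Integral

### 3.1. From Bernoulli Arms to a Game with Costs

Let $\Theta\subset\mathbb R^3$ be bounded and let $N>0$. The instance $\nu(N\Theta)$ has one Bernoulli arm for each $\theta\in\Theta$, with log-odds $N\theta_i$ under hypothesis $i$.

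For large $N$, testing reduces to a weighted game with lies, in the spirit of Berlekamp (1964). In each of $T$ rounds the Agent chooses $\theta\in\Theta$, and Nature then chooses an outcome. Outcome $0$ has cost vector $\theta^+$ and outcome $1$ has cost vector $\theta^-$, the coordinatewise positive and negative parts of $\theta$. Define

$$v_T=\sup_{\text{deterministic policies}}\ \min_{\text{outcome sequences}}g(\text{average cost vector}),\qquad v(\Theta)=\liminf_{T\to\infty}v_T.$$

**Lemma 3.1** (proof in Appendix B.2). $\ |R(\nu(N\Theta))-Nv(\Theta)|\le\log2$.

### 3.2. The Construction

Let $\phi:[-1,1]\to[0,1]$ be nonincreasing and $\psi:[-1,1]\to[1,2]$ nondecreasing, with $\phi=\psi=1$ on $[-1,0]$. Set

$$\omega(u)=4+\int_u^1\phi,\qquad \gamma(u)=\int_0^u\psi,\qquad \kappa(u)=\gamma(u)-2(u+2).$$

Then $4\le\omega\le6$ and $-5\le\kappa\le-3$.

Let $U\subset[-1,1]$ contain $-1$ and every value of the function

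$$\sigma\mapsto\operatorname{Leb}\{x\in[0,1]:\psi(x)<\sigma\}.$$

The choice $U=[-1,1]$ always works. If $\psi$ is a step function, $U$ can be finite. For a large parameter $L$, let $\Theta_L$ consist of the arms in Table 1.

| Arm | $\theta_1$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|
| Work arm $u\in U$ | $\dfrac{L}{2\omega(u)}$ | $1-\dfrac{u+2}{\omega(u)}$ | $-L^2$ |
| Duel arm $u\in U$ | $\dfrac{L}{2(u+2)}$ | $-\dfrac{L}{L+\kappa(u)}$ | $0$ |
| Final arm | $-L^2$ | $-L^2$ | $\dfrac{L}{L-10}$ |

*Table 1. The work arms involve only $\phi$, and the duel arms involve only $\psi$.*

**Theorem 3.2** (proof in Appendices B.3 and B.4). *Put $\delta=1-\frac12\int_0^1\phi\psi$. There are absolute constants $C,L_0$ such that, for $L\ge L_0$,*

$$\Big|v(\Theta_L)-1-\frac\delta L\Big|\le\frac C{L^2}.$$

*Consequently,*

$$\lim_{L\to\infty}\lim_{N\to\infty}L\left(\frac{R(\nu(N\Theta_L))}{N}-1\right)=1-\frac12\int_0^1\phi\psi.\tag{1}$$

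*Proof Sketch.* The Agent eliminates hypothesis 1 with work arms and then hypothesis 3 with the final arm. A work arm with larger $u$ eliminates hypothesis 1 faster but collects less evidence against hypothesis 2.

During the first phase, Nature can give up hypothesis 3 at any moment. The Agent must then separate hypotheses 1 and 2 with duel arms alone. This threat limits the cumulative use of fast work arms, through a constraint determined by $\psi$. The time saved by fast arms is determined by $\phi$. Convexity makes it optimal to follow the boundary of the constraint, and the first phase then lasts $8+\delta+\int_0^1\phi\psi$ units of time. □

## 4. A Lower Bound on the Size of Formulas

**Theorem 4.1.** *Let $K\ge7$. Let $f$ be the output of a Hopf-type formula with $\ell$ lines, $q$ of type (O), defined on all instances with three hypotheses and $K$ Bernoulli arms. Suppose that $f(\nu)/R(\nu)\to1$ along every sequence with $R(\nu)\to\infty$. Then*

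$$8\ell\,3^q>K-6.$$

*In particular, this holds if $f=R$.*

The proof tracks the following invariant. For a definable function $f(\alpha,\beta,s)$, with $(\alpha,\beta)$ in an open set, write

$$Mf=\big(\partial^2f/\partial\alpha_i\partial\beta_j\big)_{i,j}.$$

This matrix exists *generically*, meaning outside a nowhere dense definable set. Let $\operatorname{rk}(f_1,\dots,f_l)$ be the least $r$ such that, generically, every linear combination of $Mf_1,\dots,Mf_l$ has rank at most $r$.

**Lemma 4.2** (proof in Appendix C). *The following hold for definable real-valued functions.*

1. *If $f_0$ is the limit of $f$ as one variable of $s$ tends to an endpoint, then $\operatorname{rk}f_0\le\operatorname{rk}f$.*
2. *If $f_0$ is the supremum or infimum of $f$ over one variable of $s$ in which $f$ is continuous, then $\operatorname{rk}f_0\le2\operatorname{rk}f+2$.*
3. *Extend a list to length at most $\ell$ by any number of lines of the form $F(\alpha,s,\text{earlier lines})$ or $F(\beta,s,\text{earlier lines})$. Then its rank grows by at most $2\ell$ in total.*

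*Proof of Theorem 4.1.* Put $n=\lfloor(K-5)/2\rfloor$, and take parameters

$$1>\alpha_1>\dots>\alpha_n>0,\qquad 1<\beta_1<\dots<\beta_n<2.$$

Let $\phi=\alpha_k$ and $\psi=\beta_k$ on $((k-1)/n,k/n]$, and let $U=\{-1,0,1/n,\dots,1\}$.

Place the $n+2$ work arms and the final arm in the first half. Place the $n+2$ duel arms in the second half, repeating one if $K$ is even. Then $\nu'$ is a definable function of $(\alpha,L,N)$ and $\nu''$ is a definable function of $(\beta,L,N)$. Substitute these into the formula, treating $L$ and $N$ as further variables of $s$.

By Lemma 4.2, a run of (E) lines adds at most $2\ell$ to the rank $r$ of the list. An (O) line raises it to at most $r+(2r+2)$. Let $r_j$ be the rank after $j$ lines of type (O) and the run of (E) lines that follows. Then $r_0\le2\ell$ and $r_j\le3r_{j-1}+2+2\ell$. Hence

$$\operatorname{rk}f\le r_q\le3^q(3\ell+1)-\ell-1<4\ell\,3^q.$$

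The function $L(f/N-1)$ has the same rank as $f$. Let $N\to\infty$ and then $L\to\infty$. By the hypothesis, Lemma 3.1 and Theorem 3.2, the limit is $1-\frac1{2n}\sum_k\alpha_k\beta_k$, whose mixed Hessian has rank $n$. Two applications of Lemma 4.2(1) give $n<4\ell\,3^q$. Finally, $2n\ge K-6$. □

*Remark 4.3.* An optimization over $\Delta_K$ or $\Delta_{\mathcal X}^K$ counts as order $K$ variables, unless duality removes it as it does for $R_{static}$ and $R_1^{go}$. Theorem 4.1 does not exclude formulas with that many variables.

## 5. A Non-Elementary Exponent for a Continuum of Arms

Take $U=[-1,1]$, so that $\Theta_L$ consists of two arcs and a point. For $z>0$ and $u\in[0,1]$, let

$$\phi(u)=1-u+ue^{-zu^2},\qquad\psi(u)=1+u.$$

These are admissible, since $\phi(0)=1$, $\phi\ge0$ and $\phi'=-1+(1-2zu^2)e^{-zu^2}\le0$. The integrals $\omega$ and $\gamma$ are elementary. Thus every Bernoulli mean is given piecewise by arithmetic operations and exponentials in $(u,z,L,N)$.

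**Theorem 5.1.** *The exponent of this family, as a function of $(z,L,N)$, is not definable in $\mathbb R_{\mathrm{an},\exp}$.*

*Proof.* Integration by parts gives

$$\int_0^1\phi\psi=\frac23+\frac{1-2e^{-z}}{2z}+\frac1{2z^{3/2}}\int_0^{\sqrt z}e^{-x^2}\,dx.$$

Limits preserve definability. If the exponent were definable, (1) would make the error function definable, contradicting Theorem A.2. □

Hence no finite expression in arithmetic, $\exp$, $\log$ and optimization over real variables gives this exponent. This conclusion needs neither the splitting of arms nor the continuity condition of Definition 2.1.

## 6. Conclusion

The Hopf solution for two hypotheses has no Hopf-type extension of bounded size to three, even for Bernoulli arms. Better convex majorants reach exactly $R_1^{go}$, and no fixed number of further lines closes the gap to $R_\infty^{go}$ for all $K$. The obstruction is that optimal play can follow a constraint through many arms in turn, each of which contributes to the value.

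Two questions remain. The first is whether the three-hypothesis exponent is definable for each fixed $K$. The second is whether the lower bound persists when all means stay in a fixed compact subinterval of $(0,1)$, since our instances have low noise.

## A. Primer on definable functions

A *structure* is a family of subsets of the spaces $\mathbb R^k$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. A function is definable if its graph belongs to the family. Compositions, suprema, limits and derivatives of definable functions are definable.

The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. The structure $\mathbb R_{\mathrm{an},\exp}$, generated by $\exp$ and analytic functions restricted to compact boxes, is o-minimal (van den Dries & Miller, 1994).

**Theorem A.1** (van den Dries, 1998, Chapters 3 and 7). *In an o-minimal structure:*

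1. *A definable function of one variable has one-sided limits in $[-\infty,\infty]$.*
2. *Given finitely many definable sets and functions, the ambient space has a finite partition into definable cells compatible with the sets. On each cell, each function defined there is the restriction of a $C^2$ function.*
3. *The partition can be chosen so that the cells above each cell of the base are the graphs of finitely many ordered continuous functions and the bands they bound. Cells that are not open are nowhere dense and have measure zero.*

**Theorem A.2** (van den Dries et al., 1997). *The function $x\mapsto\int_0^xe^{-t^2}dt$ on $(0,\infty)$ is not definable in $\mathbb R_{\mathrm{an},\exp}$.*

## B. Proofs for Sections 2 and 3

### B.1. Proof of Proposition 2.2

Let $X_a$ be the convex hull of the range of $d_a$, a compact set. The minimax theorem gives

$$\mathcal B(\tilde g)=\max_a\min_{x\in X_a}\tilde g(x).$$

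Choose minimizers $x_a$. By convexity of the divergence, there are $Q_a$ with $d_a(Q_a)\le x_a$ coordinatewise. Since $g$ is monotone, every $w\in\Delta_K$ satisfies

$$g\Big(\sum_aw_ad_a(Q_a)\Big)\le\tilde g\Big(\sum_aw_ax_a\Big)\le\mathcal B(\tilde g).$$

Thus $R_1^{go}\le\mathcal B(\tilde g)$.

Conversely, fix $Q$ and let $r=\sup_wg(\sum_aw_ad_a(Q_a))$. For each $j$, the minimax theorem supplies $p^j\in\Delta_m$ with $p^j_j=0$ and $\langle p^j,d_a(Q_a)\rangle\le r$ for all $a$. The function $\tilde g=\max_j\langle p^j,\cdot\rangle$ is a convex majorant of $g$, and

$$\mathcal B(\tilde g)=\max_{p\in\operatorname{conv}\{p^j\}}H(p)\le r.\qquad\square$$

### B.2. Proof of Lemma 3.1

An outcome with cost vector $c$ has probability $e^{-Nc_i}/(1+e^{-N|\theta_i|})$ under hypothesis $i$. This lies between $\frac12e^{-Nc_i}$ and $e^{-Nc_i}$.

Use a policy that guarantees $v_T-1/T$, and output a hypothesis of least total cost. Whenever $i$ is not the output, its total cost is at least $Tv_T-1$. There are $2^T$ outcome sequences, so each error probability is at most $2^Te^{-N(Tv_T-1)}$. Hence $R\ge Nv-\log2$.

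For the converse, fix an algorithm and condition on its seed. On some outcome sequence, two hypotheses have total cost at most $Tv_T$. The output on that sequence is wrong for at least one of them. Averaging over the seed, the three error probabilities sum to at least $2^{-T}e^{-NTv_T}$. A finite minimum commutes with $\liminf$, so $R\le Nv+\log2$. □

### B.3. The optimal schedule

Note that $0\le\delta\le1$. For $\sigma\ge0$ define

$$u^*(\sigma)=\begin{cases}-1,&\sigma<\delta,\\ \operatorname{Leb}\{x\in[0,1]:\psi(x)<\sigma\},&\sigma\ge\delta,\end{cases}\qquad c^*(\sigma)=\int_0^\sigma u^*.$$

The function $u^*$ is nondecreasing, takes values in $U$, and is nonpositive on $[0,1]$.

**Lemma B.1.**

- *(a) For $\sigma\ge0$ and $u=u^*(\sigma)$, we have $u\sigma-c^*(\sigma)\ge\gamma(u)+\delta$.*
- *(b) For $\sigma\ge1$ and every $u\in[-1,1]$, we have $u\sigma-c^*(\sigma)\le\gamma(u)+\delta$.*
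- *(c) $\int_0^2\omega(u^*(\sigma))\,d\sigma=10-\delta$.*
- *(d) If $\tilde u:[0,2]\to[-1,1]$ is measurable and $\int_0^\sigma\tilde u\le c^*(\sigma)+\eta$ for all $\sigma\in[1,2]$, then $\int_0^2\omega(\tilde u)\ge10-\delta-\eta$.*

*Proof.* For $\sigma\ge\delta$, Fubini's theorem and the monotonicity of $\psi$ give

$$c^*(\sigma)+\delta=\int_0^1(\sigma-\psi)^+=\max_{0\le u\le1}\,[u\sigma-\gamma(u)],$$

with the maximum attained at $u^*(\sigma)$. This proves (a) for $\sigma\ge\delta$ and (b) for $u\ge0$. For $\sigma<\delta$, (a) reads $0\ge\delta-1$. For $u<0$ and $\sigma\ge1$, we have $u\sigma-\gamma(u)=u(\sigma-1)\le0$, which completes (b).

For (c), the set $\{\sigma\in[0,2]:u^*(\sigma)\le x\}$ has length $\delta$ for $x\in[-1,0)$. It has length $\psi(x)$ for almost every $x\in[0,1]$. By Fubini's theorem, the integral equals $8+\delta+\int_0^1\phi\psi=10-\delta$.

Part (d) is the classical majorization argument (Hardy et al., 1934). Put $\lambda=\phi\circ u^*$. Since $\phi$ is nonincreasing,

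$$\omega(\tilde u)\ge\omega(u^*)-\lambda\cdot(\tilde u-u^*).$$

The function $\lambda$ is nonincreasing, nonnegative and equal to $1$ on $[0,1]$. For $\xi\in(0,1)$, the set $\{\lambda>\xi\}\cap[0,2]$ is therefore an interval from $0$ to some $\sigma_\xi\in[1,2]$. Hence

$$\int_0^2\lambda\cdot(\tilde u-u^*)=\int_0^1\int_0^{\sigma_\xi}(\tilde u-u^*)\,d\sigma\,d\xi\le\eta.$$

Together with (c), this proves (d). □

### B.4. Proof of Theorem 3.2

Let each round last $h=L/T$ units of time, and let $y$ be $h$ times the accumulated cost vector. The game lasts $L$ units. We must show that the value of $g(y)$ at the end is $L+\delta+O(1/L)$.

Constants in $O(\cdot)$ are absolute. We fix a large $L$ and take $T$ so large that discretization errors are absorbed in $O(1/L)$.

Write $\sigma=2y_1/L$. We use two facts from Table 1.

First, outcome $0$ of work arm $u$ gives

$$\Delta\sigma=h/\omega(u),\qquad\Delta y_2=h-(u+2)\Delta\sigma.\tag{2}$$

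Second, either outcome of duel arm $u$ increases

$$Y_u=(u+2)\sigma+\Big(1+\frac{\kappa(u)}L\Big)y_2$$

by exactly $h$. As a combination of $y_1$ and $y_2$, the quantity $Y_u$ has positive weights with sum $1+\gamma(u)/L$.

**The Agent's strategy.** Play work arm $u^*(\sigma)$ until $y_1\ge L+1$ or $y_3\ge L+1$.

Outcome $1$ of a work arm raises $y_3$ at rate $L^2$ and changes nothing else. Such outcomes therefore occupy $O(1/L)$ time in this phase. By (2), and since $u^*$ and $\omega\circ u^*$ are bounded and monotone, the elapsed time $t$ satisfies

$$t=\int_0^\sigma\omega(u^*)+O(1/L),\qquad y_2=t-c^*(\sigma)-2\sigma+O(1/L).\tag{3}$$

In particular, $t$ and $y_2$ are $O(1)$ throughout the phase, so the phase ends before the game does.

*Case 1: the phase ends with $y_3\ge L+1$.* Let $u=u^*(\sigma)$ at that moment, and play duel arm $u$ for the remaining time. By (3) and Lemma B.1(a), the final value of $Y_u$ is

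$$L+u\sigma-c^*(\sigma)+O(1/L)\ge L+\gamma(u)+\delta-O(1/L).$$

Dividing by the sum of the weights gives $\max(y_1,y_2)\ge L+\delta-O(1/L)$ at the end.

*Case 2: the phase ends with $y_1\ge L+1$.* Then $\sigma=2+O(1/L)$, so $t=10-\delta+O(1/L)$ by Lemma B.1(c). Play the final arm for the remaining time. If its outcome $1$ occupies at least $(L+1)/L^2$ time, then $y_2\ge L+1$. Otherwise

$$y_3\ge\frac L{L-10}\big(L-10+\delta-O(1/L)\big)\ge L+\delta-O(1/L).$$

Since $\delta\le1$, in both cases two coordinates end at or above $L+\delta-O(1/L)$.

**Nature's strategy.** Fix a deterministic policy. In an opening stage, Nature answers work arms and the final arm with $0$, and duel arms with $1$.

Let $w$ be the time spent so far on work and duel arms. In this stage only work arms advance $\sigma$. Let $\tilde u(x)$ be the work arm in use as $\sigma$ passes $x$, and put $c=\int_0^\sigma\tilde u$. The stage ends after the first round at which one of the following holds:

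- (i) $w\ge10$;
- (ii) $\sigma\ge2$;
- (iii) $1\le\sigma<2$ and $c>c^*(\sigma)$.

Duel arms raise $y_2$ at rate $1+O(1/L)$, and $w\le10+h$. So by (2), throughout the stage,

$$y_2=w-c-2\sigma+O(1/L).\tag{4}$$

*Suppose (iii) does not occur.* After the stage, Nature always answers $0$. Work arms raise $y_2$ at rate at most $5/6$, so the game ends with $y_2\le\frac56L+O(1)<L$. We find a second small coordinate.

- If the stage never ends, then $y_1<L$.
- If it ends by (i), the final arm is played for at most $L-10$ time, so $y_3\le L$.
- If it ends by (ii), the failure of (iii) gives the hypothesis of Lemma B.1(d) with $\eta=O(h)$. Work arms have thus occupied at least $10-\delta-O(h)$ time. Hence $y_3\le L+\delta+O(1/L)$.

*Suppose (iii) occurs.* At that moment put

$$x_1=2-\sigma,\qquad x_2=L+\delta+\frac{C_1}L-y_2,\qquad Z_u=(u+2)x_1+\Big(1+\frac{\kappa(u)}L\Big)x_2.$$

Here $C_1\le L$ is an absolute constant chosen below. Both $x_1$ and $x_2$ are positive, and $x_2=L+O(1)$. For every $u\in U$,

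$$\begin{aligned}Z_u&=L-y_2-2\sigma+[\gamma(u)+\delta-u\sigma]+C_1/L+O(1/L)\\&\ge L-y_2-2\sigma-c+C_1/L-O(1/L)\\&\ge L-w.\end{aligned}$$

The second line uses Lemma B.1(b) and (iii). The third uses (4), with $C_1$ large enough. So every $Z_u$ is at least the remaining time.

From now on Nature answers work arms with $1$ and the final arm with $0$. These answers leave $y_1$ and $y_2$ unchanged. It answers duel arm $u$ with $0$ with probability $(u+2)x_1/Z_u$, and with $1$ otherwise.

In such a round, the conditional mean increment of $(\sigma,y_2)$ is $h(x_1,x_2)/Z_u$. These means sum to at most $(x_1,x_2)$. The deviations from the means form a martingale of variance $O(Th^2)$, which tends to $0$ as $T\to\infty$. Some outcome sequence therefore ends with

$$y_1\le L+O(1/L),\qquad y_2\le L+\delta+O(1/L).$$

In every case $g(y)\le L+\delta+O(1/L)$. This proves the estimate on $v(\Theta_L)$, and (1) follows from Lemma 3.1. □

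## C. Proof of Lemma 4.2

The set on which a rank bound fails is definable. It therefore suffices to prove each bound on some ball inside an arbitrary open set, and we shrink the ball freely.

### C.1. Limits

After reparametrizing the variable, write $f_0(z)=\lim_{\varepsilon\downarrow0}f(z,\varepsilon)$, where $z$ collects all other arguments. By Theorem A.1, we may assume that on $B\times(0,\varepsilon_0)$, for a ball $B$, the function $f$ is $C^2$ and $Mf$ has rank at most $\operatorname{rk}f$.

We first show that any definable $k(z,\varepsilon)$ converges uniformly on a smaller ball. Here we metrize $[-\infty,\infty]$ by a semialgebraic identification with $[-1,1]$. The pointwise limit $k_0$ exists by Theorem A.1(1).

For each integer $j\ge1$, let $\varepsilon_j(z)\in(0,\varepsilon_0]$ be maximal such that $k(z,\varepsilon)$ is within $1/j$ of $k_0(z)$ for all $\varepsilon<\varepsilon_j(z)$. The functions $k_0,\varepsilon_1,\varepsilon_2,\dots$ are definable, so they are all continuous at almost every $z$. At such a point,

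$$k(z',\varepsilon)\to k_0(z)\quad\text{as }(z',\varepsilon)\to(z,0).$$

The points with this last property form a definable set of full measure in $B$. That set contains a closed ball, on which the convergence is uniform by compactness.

Apply this to $f$ and to its first and second derivatives in $z$. Shrink the ball so that each limit is either finite and continuous, or identically $+\infty$, or identically $-\infty$. Since $f_0$ is finite, the mean value theorem excludes infinite limits for the first derivatives. It then excludes them for the second derivatives.

Thus $f(\cdot,\varepsilon)\to f_0$ in $C^2$. A limit of matrices of rank at most $r$ has rank at most $r$, which proves part 1. □

### C.2. Suprema and infima

Let $f_0(z)=\sup_tf(z,t)$ and $r=\operatorname{rk}f$. Infima follow by changing signs.

Choose a cell decomposition such that, on each open cell, $f$ is $C^2$, $Mf$ has rank at most $r$, and $\partial_tf$ has constant sign. Since $f$ is continuous in $t$, one of three cases holds throughout some ball of $z$.

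*The supremum is attained on a band where $\partial_tf=0$.* After shr the ball, $f_0=f(\cdot,t_0)$ for a fixed $t_0$ in that band. The rank is at most $r$.

*The supremum is the limit at an endpoint of the range of $t$.* Part 1 applies.

*The supremum is attained at the boundary $t=\xi(z)$ between two bands, with $\partial_tf>0$ on the left and $\partial_tf<0$ on the right.* For small $\varepsilon>0$, consider the function $t\mapsto f(z,t+\varepsilon)-f(z,t)$. It is positive at $\xi-\varepsilon$, negative at $\xi$, and has negative derivative in between. Its unique zero $t_\varepsilon(z)$ there is definable, and it is $C^2$ by the implicit function theorem. Put

$$f_\varepsilon(z)=f(z,t_\varepsilon)=f(z,t_\varepsilon+\varepsilon).$$

Continuity gives $f_\varepsilon\to f_0$.

Let superscripts $-$ and $+$ denote evaluation at $t_\varepsilon$ and $t_\varepsilon+\varepsilon$. Define the $C^1$ function $\lambda(z)\in(0,1)$ by $\lambda(\partial_tf)^-+(1-\lambda)(\partial_tf)^+=0$. Differentiate both expressions for $f_\varepsilon$ in $\beta$ and average them with these weights. The terms containing $\nabla_\beta t_\varepsilon$ cancel, leaving

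$$\nabla_\beta f_\varepsilon=\lambda(\nabla_\beta f)^-+(1-\lambda)(\nabla_\beta f)^+.$$

Differentiating in $\alpha$ gives, for suitable vectors $b_1,b_2$,

$$Mf_\varepsilon=\lambda(Mf)^-+(1-\lambda)(Mf)^++(\nabla_\alpha\lambda)\,b_1^\top+(\nabla_\alpha t_\varepsilon)\,b_2^\top.$$

This matrix has rank at most $2r+2$. Part 1 transfers the bound to $f_0$. □

### C.3. Evaluations

Consider a new line $f_l=F(\alpha,s,f_1,\dots,f_{l-1})$. On a small ball, the argument of $F$ is a $C^2$ map into a single cell on which $F$ is the restriction of a $C^2$ function. Let $F_j$ be the partial derivative of that function in the slot of $f_j$, evaluated along the map. Then

$$Mf_l=\sum_{j<l}F_j\,Mf_j+\sum_{j<l}(\nabla_\alpha F_j)(\nabla_\beta f_j)^\top.$$

The rows of the second sum lie in $S_\beta=\operatorname{span}\{\nabla_\beta f_j\}$, where $j$ runs over the whole extended list. For a line $F(\beta,\dots)$, the corresponding sum has its columns in $S_\alpha=\operatorname{span}\{\nabla_\alpha f_j\}$.

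By induction, every combination of mixed Hessians of the extended list is a sum of three terms:

- a combination of the mixed Hessians of the original list;
- a matrix with rows in $S_\beta$;
- a matrix with columns in $S_\alpha$.

Both spaces have dimension at most $\ell$, which proves part 3. □
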